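\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}_k}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Corrected MMD-Bayes: The Exact Minimax Risk\\ as a Function of Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a prior mass condition, the MMD-Bayes posterior of Ch\'erief-Abdellatif and Alquier has squared Maximum Mean Discrepancy risk at most $8d^2+16/n$, where $d$ is the distance from the truth to the model. We determine how small this risk can be made by any posterior. In the worst case over finite models and kernels bounded by one, the minimax risk equals
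\[
d^2+\max_{0\le x\le 1}\frac{2x(x+d)(1-x^2)}{1+(n-1)x^2}
\]
for every $n$ and every $d\le 1-(1+\sqrt n)^{-1/2}$. The second term is equivalent to $(1+\sqrt{1+nd^2})/n$, uniformly in $d$. For nonnegative kernels, we construct a corrected posterior that achieves this excess risk without knowing $d$. It is asymptotically optimal for each of the usual kernels, including the Gaussian one. The worst-case excess risk of MMD-Bayes and of the minimum MMD estimator is asymptotically twice as large, and no choice of temperature removes the gap. Mixtures of $K$ members of any variational family retain the optimal excess risk up to a factor $(1+5/K)^2$.
\end{abstract}

\section{Introduction}

A Bayesian procedure can be protected against misspecification by updating the prior with a robust loss. \citet{CA20} proposed the squared Maximum Mean Discrepancy (MMD) for this purpose. Their main theorem bounds the expected squared MMD between the truth and a draw from the resulting MMD-Bayes posterior by $8d^2+16/n$, where $d$ is the approximation error of the model. For the minimum MMD estimator of \citet{Briol19}, \citet{CA22} later bounded the expected MMD by $d+2/\sqrt n$; the same argument gives $(d+2/\sqrt n)^2$ for its square. Bounds of this type are now available for the posterior bootstrap \citep{Della22}, in variance-aware form \citep{WA22}, and for time series \citep{AFP26}. The known lower bounds \citep{Tol17,CKS26} show that the rate $n^{-1/2}$ is optimal. They do not give the optimal constants or the optimal dependence on $d$, and they leave open whether fitting the model to the empirical measure is the best strategy. In total variation, the related question of the best approximation factor was settled by \citet{BKM19}.

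Another line of work evaluates the mixture of the model under the posterior. It includes $Q$-aggregation \citep{Rig12,DRZ12,Bellec17}, exponential weighting \citep{HRW26}, and prediction-centric posteriors \citep{Shen25,McL25}. That mixture usually lies outside the model, and a bound on its error does not control the error of a parameter drawn from the posterior. We keep the criterion of \citet{CA20}, which does.

In this paper, we compute the minimax value of this criterion as a function of $n$ and $d$. We then give a single posterior that attains the whole curve asymptotically, and has no tuning parameter other than the temperature. Its bound on the excess risk over $d^2$ is between a quarter and a half of the one given by $(d+2/\sqrt n)^2$. We also find the sharp bound for MMD-Bayes itself, list all the constants that are possible in a linear oracle inequality, and treat variational approximations. Our posteriors are built on the $Q$-aggregation criterion and its first-order optimality condition, which we take from the works above. We use its weights for sampling, and we modify the criterion so that it adapts to $d$. The finite-sample result also uses shrinkage in the manner of \citet{HL50}. The lower bounds rest on random spherical codes \citep{Shannon59} and on soft covering \citep{Wyner75,HV93}. Proofs are given in the appendices.

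\section{Framework and definitions}

We observe $X_1,\dots,X_n$ i.i.d.\ from an arbitrary distribution $P_0$, with empirical measure $\hat P_n$. Throughout, $k$ is a measurable positive definite kernel with $|k|\le1$ and with separable reproducing kernel Hilbert space $\mathcal H_k$. We write $\mu_P=\int k(x,\cdot)P(\dd x)$ and $\D(P,Q)=\|\mu_P-\mu_Q\|$. We call $k$ a \emph{decaying kernel} if it is defined on a Euclidean space by $k(x,y)=\phi(x-y)$, where $\phi\ge0$, $\phi(0)=1$ and $\phi$ vanishes at infinity. The Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels are of this kind, in every dimension and at every bandwidth.

The model $\{P_\theta:\theta\in\Theta\}$ is arbitrary, except that $\theta\mapsto\mu_{P_\theta}$ is measurable. For a distribution $\rho$ on $\Theta$, put $P_\rho=\int P_\theta\,\rho(\dd\theta)$. A \emph{procedure} is a distribution $\hat\rho$ on $\Theta$ that depends measurably on the data. This covers posteriors, their approximations and point estimators. Its risk is
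\[
\Risk(\hat\rho)=\E\int\D^2(P_\theta,P_0)\,\hat\rho(\dd\theta).
\]

Given a prior $\pi$ and a temperature parameter $\beta>0$, let
\[
L(\rho)=\int\D^2(P_\theta,\hat P_n)\,\rho(\dd\theta)+\frac{\KL(\rho\|\pi)}{\beta},
\qquad
\Delta(\rho)=\int\D^2(P_\theta,P_0)\,\rho(\dd\theta)+\frac{\KL(\rho\|\pi)}{\beta}.
\]
By the Donsker--Varadhan formula, $L$ is minimized by the MMD-Bayes posterior $\pi_n^\beta(\dd\theta)\propto\exp\{-\beta\D^2(P_\theta,\hat P_n)\}\pi(\dd\theta)$. We define the \emph{corrected MMD-Bayes posterior} by the convex program
\begin{equation}\label{eq:def}
\hat\rho_n^\beta=\argmin_\rho\Big\{\frac23L(\rho)^{3/2}+\frac1{\sqrt n}\,\D^2(P_\rho,\hat P_n)\Big\}.
\end{equation}
The minimizer exists and is unique (Lemma~\ref{lem:foc}). The second term favours posteriors under which the residuals $\mu_{P_\theta}-\mu_{\hat P_n}$ cancel on average. The power $3/2$ reduces the relative weight of this term when the model fits poorly.

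We measure misspecification by
\[
d_*=\inf_{\theta\in\Theta}\D(P_\theta,P_0),\qquad
d_\beta^2=\min_\rho\Delta(\rho)=-\frac1\beta\log\int e^{-\beta\D^2(P_\theta,P_0)}\pi(\dd\theta).
\]
If $\pi$ charges every MMD neighbourhood of every $P_\theta$, then $d_\beta\downarrow d_*$ as $\beta\to\infty$. For a finite model with the uniform prior,
\begin{equation}\label{eq:finite}
d_\beta^2\le d_*^2+\beta^{-1}\log|\Theta|.
\end{equation}
The prior mass condition of \citet{CA20} asks that the MMD ball of radius $n^{-1/2}$ around a best approximation of $P_0$ have prior mass at least $e^{-\beta/n}$. Evaluating $\Delta$ at $\pi$ conditioned on this ball shows that the condition implies
\begin{equation}\label{eq:pm}
d_\beta^2\le(d_*+n^{-1/2})^2+1/n.
\end{equation}

\section{Theoretical analysis of corrected MMD-Bayes}

We begin with oracle inequalities, and then show that they are optimal. They are expressed through the function
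\[
\psi_n(d)=\frac{1+\sqrt{1+nd^2}}{n}.
\]

\begin{theorem}\label{thm:upper}
For every $n$, model, prior, $\beta$ and $P_0$,
\begin{equation}\label{eq:gibbs}
\Risk(\pi_n^\beta)\le d_\beta^2+2\psi_n(d_\beta).
\end{equation}
If $k\ge0$, the corrected posterior satisfies
\begin{equation}\label{eq:corr}
\Risk(\hat\rho_n^\beta)\le d_\beta^2+\psi_n(d_\beta).
\end{equation}
Without the sign condition, \eqref{eq:corr} holds with $\psi_n$ multiplied by $\sqrt{3/2}$.
\end{theorem}

Under the prior mass condition, both bounds are $d_*^2+O(d_*/\sqrt n+1/n)$, so the leading constant is one. Since $\psi_n(d)\le d^2/2+2/n$, \eqref{eq:pm} also shows that they are at most $4d_*^2+10/n$ and $3d_*^2+6.5/n$ respectively. Each is therefore smaller than $8d_*^2+16/n$ in all cases. When $d_*=0$, concentration at rate $n^{-1/2}$ follows from Markov's inequality. Inequality \eqref{eq:gibbs} is an elementary refinement of the known argument, and we state it because it turns out to be sharp.

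\begin{remark}\label{rem:path}
Suppose that $L(\hat\rho_n^\beta)>0$ and let $\hat t=\{nL(\hat\rho_n^\beta)\}^{-1/2}$. Then $\hat\rho_n^\beta$ is the MMD-Bayes posterior computed with the signed measure $\hat P_n+\hat t(\hat P_n-P_{\hat\rho_n^\beta})$ in place of $\hat P_n$. Moreover, for every data set,
\[
\Big(\int\D^2(P_\theta,P_0)\,\hat\rho_n^\beta(\dd\theta)\Big)^{1/2}\le d_\beta+2\D(\hat P_n,P_0)+\frac1{4\sqrt n}.
\]
Bounds on $\D(\hat P_n,P_0)$ under dependence or adversarial contamination thus carry over to the corrected posterior.
\end{remark}

To assess these bounds, we introduce the minimax risk at misspecification level $d$,
\[
\MM(k,d)=\sup_{\text{finite models}}\ \inf_{\hat\rho}\ \sup_{P_0:\ d_*\le d}\Risk(\hat\rho).
\]
The infimum is over all procedures, which may depend on the model and on $d$. Let
\begin{equation}\label{eq:Psi}
\Psi_n(d)=\max_{0\le x\le1}\frac{2x(x+d)(1-x^2)}{1+(n-1)x^2}.
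\end{equation}
Given a maximizer $x$ in \eqref{eq:Psi}, put $y=(1-x^2)\mu_{\hat P_n}$, and define a posterior tuned to the level $d$ by
\begin{equation}\label{eq:tuned}
\hat\rho_{n,d}^\beta=\argmin_\rho\Big\{\int\|\mu_{P_\theta}-y\|^2\rho(\dd\theta)+\frac{\KL(\rho\|\pi)}\beta+\frac{x}{x+d}\,\|\mu_{P_\rho}-y\|^2\Big\}.
\end{equation}
The next theorem gives the minimax risk exactly, at every sample size.

\begin{theorem}\label{thm:exact}
Let $n\ge1$ and $d\ge0$. For every kernel, model, prior, $\beta$ and $P_0$ such that $d_\beta\le d$,
\begin{equation}\label{eq:tunedbound}
\Risk(\hat\rho_{n,d}^\beta)\le d^2+\Psi_n(d).
\end{equation}
If $d\le1-(1+\sqrt n)^{-1/2}$, then
\begin{equation}\label{eq:exact}
\sup_k\MM(k,d)=d^2+\Psi_n(d),
\end{equation}
where the supremum is over all sample spaces and kernels with $|k|\le1$. It is unchanged if restricted to characteristic kernels. Finally, for all $n$ and $d$,
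\begin{equation}\label{eq:compare}
(1+n^{-1/2})^{-2}\,\psi_n(d)\le\Psi_n(d)\le\psi_n(d).
\end{equation}
\end{theorem}

By \eqref{eq:compare}, the excess risk in \eqref{eq:corr}, which is obtained without knowing $d$, is within a factor $(1+n^{-1/2})^2$ of the exact value. The kernels used to prove \eqref{eq:exact} are chosen for the purpose, so one could hope to do better with a standard kernel. The third theorem excludes this, and shows that the factor two in \eqref{eq:gibbs} cannot be removed.

\begin{theorem}\label{thm:fixed}
Fix a decaying kernel $k$, and let $d_n\ge0$ be any sequence tending to zero.
\begin{enumerate}
\item[(i)] We have $\MM(k,d_n)=d_n^2+(1+o(1))\,\psi_n(d_n)$.
\item[(ii)] For every $\eta>0$ and all large $n$, there are a finite model and a distribution $P_0$ with $d_*\le d_n$ such that, under the uniform prior,
\[
\E\Big[\inf_{\beta>0}\int\D^2(P_\theta,P_0)\,\pi_n^\beta(\dd\theta)\Big]\ge d_n^2+(2-\eta)\,\psi_n(d_n).
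\]
The risk of the minimum MMD estimator obeys the same lower bound.
\end{enumerate}
\end{theorem}

The infimum in (ii) is inside the expectation, so data-driven temperatures are covered. We can now describe all linear oracle inequalities. Say that a method \emph{achieves} a pair $(A,B)$ of nonnegative constants if its risk is at most $Ad_\beta^2+B/n$ for every $n$, model, prior, $\beta$ and $P_0$.

\begin{corollary}\label{cor:frontier}
Fix a decaying kernel. Some method achieves $(A,B)$ if and only if $A>1$ and $B\ge B_1(A)$, and the corrected posterior achieves all these pairs. MMD-Bayes achieves $(A,B)$ if and only if $A>1$ and $B\ge B_2(A)$. Here
\[
B_1(A)=\begin{cases}A+\dfrac1{4(A-1)},&A\le3/2,\\[6pt] 2,&A\ge3/2,\end{cases}
\qquad
B_2(A)=\begin{cases}\dfrac{A^2}{A-1},&A\le2,\\[6pt] 4,&A\ge2.\end{cases}
\]
\end{corollary}

\section{Variational inference}

Let $\mathcal F$ be any family of distributions on $\Theta$, such as the mean-field Gaussians, and suppose that $d_{\mathcal F}^2=\inf_{q\in\mathcal F}\Delta(q)$ is finite. Under the extended prior mass condition of \citet{CA20}, Minkowski's inequality shows that $d_{\mathcal F}$ obeys the bound \eqref{eq:pm}. The usual variational approximation $\tilde\pi_n^\beta$ minimizes $L$ over $\mathcal F$.

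The analysis of \eqref{eq:def} uses convexity, which most variational families lack. A fixed number of mixture components is enough to replace it. For $q_1,\dots,q_K\in\mathcal F$ and $\bar q=K^{-1}\sum_iq_i$, consider the criterion
\begin{equation}\label{eq:mix}
\frac2{3K}\sum_{i=1}^KL(q_i)^{3/2}+\frac1{\sqrt n}\,\D^2(P_{\bar q},\hat P_n).
\end{equation}
It involves only the Kullback--Leibler divergences of the individual components. Let $\tilde\rho_{n,K}^\beta$ be the mixture $\bar q$ given by any tuple at which \eqref{eq:mix} is finite and cannot be decreased by changing a single component. Joint minimization is not required. As usual, we assume that these approximations exist and are chosen measurably.

\begin{theorem}\label{thm:vi}
We have $\Risk(\tilde\pi_n^\beta)\le d_{\mathcal F}^2+2\psi_n(d_{\mathcal F})$. If $k\ge0$, then for every $K\ge1$,
\[
\Risk(\tilde\rho_{n,K}^\beta)\le d_{\mathcal F}^2+\Big(1+\frac5K\Big)^2\psi_n(d_{\mathcal F}).
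\]
\end{theorem}

The number of components needed for a given relative accuracy does not depend on $n$, on the dimension or on the model. The factor is below two as soon as $K\ge13$.

\section{Numerical comparison}

The table evaluates $n$ times each risk bound for a nonnegative kernel, in the limit $d_\beta\to d_*$. The entries are values of the formulas and involve no simulation. For decaying kernels, Theorem~\ref{thm:fixed} shows that the last two rows are attained in the worst case as $n\to\infty$, and that no procedure improves on the last one.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $nd_*^2=0$ & $nd_*^2=1$ & $nd_*^2=25$\\
\midrule
MMD-Bayes, $8d_*^2+16/n$ & 16 & 24 & 216\\
Minimum MMD, $(d_*+2/\sqrt n)^2$ & 4 & 9 & 49\\
MMD-Bayes, \eqref{eq:gibbs} & 4 & 5.83 & 37.20\\
Corrected MMD-Bayes, \eqref{eq:corr} & 2 & 3.41 & 31.10\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

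We have computed the minimax squared MMD risk of a posterior as a function of the sample size and of the approximation error. MMD-Bayes pays twice the necessary excess risk in the worst case, and a convex correction removes this loss at all levels of misspecification at once. These are worst-case statements, and they do not say that the correction helps in each particular model. Two questions remain: whether the finite-sample value $\Psi_n(d)$ can be attained exactly without knowing $d$, and what the finite-sample value is for a given kernel.

\appendix

\section{Proof of Theorem \ref{thm:upper}.}\label{app:upper}

We write $\sigma=n^{-1/2}$ and $\mu_0=\mu_{P_0}$. To treat \eqref{eq:def} and \eqref{eq:tuned} together, take a centre $y\in\mathcal H_k$ with $\|y\|\le1$ and set
\[
z=\mu_0-y,\qquad a(\rho)=\mu_{P_\rho}-y,\qquad L_y(\rho)=\int\|\mu_{P_\theta}-y\|^2\rho(\dd\theta)+\frac{\KL(\rho\|\pi)}\beta .
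\]
Thus $L_y=L$ when $y=\mu_{\hat P_n}$. We only consider distributions with $\KL(\rho\|\pi)<\infty$. Expanding the square gives
\begin{equation}\label{eq:expand}
\Delta(\rho)=L_y(\rho)-2\ip{a(\rho)}{z}+\|z\|^2 .
\end{equation}
By Jensen's inequality, $\|a(\rho)\|^2\le L_y(\rho)$ and $\|a(\rho)-z\|^2\le\Delta(\rho)$. Together with \eqref{eq:expand}, this yields
\begin{equation}\label{eq:triangle}
\big|\sqrt{\Delta(\rho)}-\sqrt{L_y(\rho)}\big|\le\|z\|.
\end{equation}
We need four lemmas. The first two are deterministic.

\begin{lemma}\label{lem:foc}
Let $G(u)=u$ or $G(u)=\frac23u^{3/2}$, and let $\kappa>0$. The functional $\mathcal J(\rho)=G(L_y(\rho))+\kappa\|a(\rho)\|^2$ has a unique minimizer $\hat\rho$, which is continuous in $y$ for the total variation distance. For every $q$, with $m=a(\hat\rho)$ and $a=a(q)$,
\begin{equation}\label{eq:foc}
G'(L_y(\hat\rho))\,\{L_y(\hat\rho)-L_y(q)\}\le2\kappa\ip{m}{a-m}.
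\end{equation}
\end{lemma}

\begin{proof}
For $\bar\rho=(\rho+\rho')/2$, Pinsker's inequality gives
\[
\tfrac12\KL(\rho\|\pi)+\tfrac12\KL(\rho'\|\pi)-\KL(\bar\rho\|\pi)=\tfrac12\KL(\rho\|\bar\rho)+\tfrac12\KL(\rho'\|\bar\rho)\ge\tfrac18\|\rho-\rho'\|_1^2 .
\]
Since $G$ is increasing, convex and superadditive, it follows that
\[
\mathcal J(\bar\rho)+G\big(\|\rho-\rho'\|_1^2/(8\beta)\big)\le\tfrac12\mathcal J(\rho)+\tfrac12\mathcal J(\rho').
\]
Every minimizing sequence is therefore Cauchy in total variation. Lower semicontinuity gives a minimizer, and the same inequality gives uniqueness. Comparison with $\pi$ bounds $\KL(\hat\rho\|\pi)$ uniformly in $y$. On sets of bounded divergence, $\mathcal J$ is Lipschitz in $y$, uniformly in $\rho$. So if $y_j\to y$, the minimizers at $y_j$ form a minimizing sequence at $y$, which proves continuity.

For $s\in[0,1]$, convexity of $L_y$ gives
\[
\mathcal J(\hat\rho)\le\mathcal J((1-s)\hat\rho+sq)\le G\big((1-s)L_y(\hat\rho)+sL_y(q)\big)+\kappa\|m+s(a-m)\|^2,
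\]
with equality at $s=0$. The right derivative of the last expression at zero is thus nonnegative, which is \eqref{eq:foc}.
\end{proof}

\begin{lemma}\label{lem:key}
Let $m=a(\rho)$, $a=a(q)$, $t>0$ and $e\in\R$. If $L_y(\rho)\le L_y(q)+2t\ip{m}{a-m}+e$, then
\[
\Delta(\rho)\le\Delta(q)+\frac{\|ta+z\|^2}{2t}+e .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:expand},
\[
\Delta(\rho)-\Delta(q)=L_y(\rho)-L_y(q)+2\ip{a-m}{z}\le\frac2t\ip{t(a-m)}{tm+z}+e .
\]
We conclude with the inequality $4\ip uv\le\|u+v\|^2$.
\end{proof}

In the rest of this appendix, $y=\mu_{\hat P_n}$. Then $\E z=0$ and $\E\|z\|^2=v/n$, where
\[
v=\E\|k(X_1,\cdot)-\mu_0\|^2\le1-\|\mu_0\|^2.
\]
If $q$ is nonrandom, so is $a(q)-z=\mu_{P_q}-\mu_0$, and \eqref{eq:expand} gives
\begin{equation}\label{eq:EL}
\E L(q)=\Delta(q)+\E\|z\|^2\le\Delta(q)+\sigma^2 .
\end{equation}
The next lemma is the reason why adaptation to $d$ costs nothing in \eqref{eq:corr}. For a nonnegative kernel, $\|z\|^2$ can fluctuate only if its mean is correspondingly smaller than $\sigma^2$.

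\begin{lemma}\label{lem:moment}
If $k\ge0$, then $\E(\sigma^2+\|z\|^2)^2\le4\sigma^4$. In general, it is at most $6\sigma^4$.
\end{lemma}

\begin{proof}
Let $\zeta_i=k(X_i,\cdot)-\mu_0$ and $W_i=\|\zeta_i\|^2$. The terms of $n^2\|z\|^2=\sum_iW_i+2\sum_{i<j}\ip{\zeta_i}{\zeta_j}$ are pairwise uncorrelated, so
\begin{equation}\label{eq:fourth}
\sigma^{-4}\,\E(\sigma^2+\|z\|^2)^2=(1+v)^2+\frac1n\operatorname{Var}W_1+\Big(1-\frac1n\Big)\,2\,\E\ip{\zeta_1}{\zeta_2}^2 .
\end{equation}
Suppose that $k\ge0$, and put $s=1-v\in[\|\mu_0\|^2,1]$. The variable $\ip{\zeta_1}{\zeta_2}$ is the orthogonal projection in $L^2$ of $k(X_1,X_2)$ onto the functions centred in each argument. Hence
\[
\E\ip{\zeta_1}{\zeta_2}^2\le\E k(X_1,X_2)^2\le\E k(X_1,X_2)=\|\mu_0\|^2\le s.
\]
Also $0\le W_1=k(X_1,X_1)-2\mu_0(X_1)+\|\mu_0\|^2\le1+s$, so $\operatorname{Var}W_1\le v(1+s-v)\le2s$. Thus \eqref{eq:fourth} is at most $(2-s)^2+2s\le4$.

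In general, $\E\ip{\zeta_1}{\zeta_2}^2\le v^2\le1$ and $\E W_1^2\le(1+\|\mu_0\|)^2(1-\|\mu_0\|^2)\le27/16$. Thus \eqref{eq:fourth} is at most $6$.
\end{proof}

\begin{lemma}\label{lem:adapt}
Let $q$ be nonrandom, let $\hat\rho$ be a procedure, and put $m=a(\hat\rho)$ and $a=a(q)$. Suppose that a random variable $w>0$ satisfies $\E w^2\le r^2$,
\begin{equation}\label{eq:w}
w^2\ge L(q)\qquad\text{and}\qquad w\{L(\hat\rho)-w^2\}\le2\sigma\ip m{a-m}.
\end{equation}
Then $\Risk(\hat\rho)\le r^2+\sigma r$ if $k\ge0$, and $\Risk(\hat\rho)\le r^2+\sqrt{3/2}\,\sigma r$ in general.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:key} with $t=\sigma/w$ and $e=w^2-L(q)$. Using $\|a\|\le w$ and then \eqref{eq:expand}, we get
\begin{align*}
\Delta(\hat\rho)&\le\Delta(q)-L(q)+w^2+\ip az+\frac{w(\sigma^2+\|z\|^2)}{2\sigma}\\
&=w^2-\ip{a-z}{z}+\frac{w(\sigma^2+\|z\|^2)}{2\sigma}.
\end{align*}
The middle term has mean zero, because $a-z$ is nonrandom. We bound the mean of the last term by the Cauchy--Schwarz inequality and Lemma~\ref{lem:moment}. Finally, $\Risk(\hat\rho)\le\E\Delta(\hat\rho)$.
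\end{proof}

We can now prove the theorem. Let $q$ minimize $\Delta$ and put $r^2=d_\beta^2+\sigma^2$, so that $\psi_n(d_\beta)=\sigma^2+\sigma r$. As $L(\pi_n^\beta)\le L(q)$, \eqref{eq:triangle}, \eqref{eq:EL} and Minkowski's inequality give
\begin{equation}\label{eq:gibbsproof}
\Risk(\pi_n^\beta)\le\E\big(\sqrt{L(q)}+\|z\|\big)^2\le(r+\sigma)^2=d_\beta^2+2\psi_n(d_\beta).
\end{equation}
For the corrected posterior, write $\hat L=L(\hat\rho_n^\beta)$ and take $w=\sqrt{L(q)}+\eta$ with $\eta>0$. Since $(\hat L^{1/2}-w)(\hat L-w^2)\ge0$, \eqref{eq:foc} gives
\[
w(\hat L-w^2)\le\hat L^{1/2}(\hat L-w^2)\le\hat L^{1/2}\{\hat L-L(q)\}\le2\sigma\ip m{a-m}.
\]
Lemma~\ref{lem:adapt} applies, with $\E w^2\le(r+\eta)^2$. Letting $\eta\to0$ completes the proof. \qed

\paragraph{Proof of Remark \ref{rem:path}.}
By \eqref{eq:foc}, $\hat\rho_n^\beta$ minimizes $q\mapsto L(q)+2\hat t\ip m{a(q)}$. Up to a constant, this equals $\int\|\mu_{P_\theta}-(y-\hat tm)\|^2q(\dd\theta)+\KL(q\|\pi)/\beta$, which gives the first claim. For the second, $2\ip m{a-m}\le\|a\|^2/2\le w^2/2$. The last display then yields $\hat L\le w^2+\sigma w/2\le(w+\sigma/4)^2$. Let $\eta\to0$ and apply \eqref{eq:triangle} to both $\hat\rho_n^\beta$ and $q$. \qed

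\section{Proof of Theorem \ref{thm:exact}.}

\subsection*{Properties of $\Psi_n$:}

The substitution $\tau=\tan\varphi$ shows that, for $\delta\ge0$,
\begin{equation}\label{eq:sup}
\sup_{\tau>0}\frac{2\tau(\tau+\delta)}{1+\tau^2}=\sup_{0<\varphi<\pi/2}\{1-\cos2\varphi+\delta\sin2\varphi\}=1+\sqrt{1+\delta^2}.
\end{equation}
Let $f_d$ be the function maximized in \eqref{eq:Psi}. We can write
\[
\psi_n(d)=\sup_{u>0}\frac{2(1+d/u)}{u^{-2}+n},\qquad f_d(x)=\frac{2(1+d/x)}{x^{-2}+n/(1-x^2)}\quad(0<x<1).
\]
It is then clear that $\Psi_n\le\psi_n$. Given $u>0$, define $x$ by $x^{-2}=u^{-2}+1+\sqrt n$. Then $x\le u$ and $n/(1-x^2)\le n+\sqrt n$. The denominator of $f_d(x)$ is therefore at most $u^{-2}+(1+\sqrt n)^2\le(1+\sigma)^2(u^{-2}+n)$. This proves \eqref{eq:compare}.

By the Cauchy--Schwarz inequality, $f_0$ has the unique maximizer $x_0=(1+\sqrt n)^{-1/2}$. Since $f_d(x)=(1+d/x)f_0(x)$ and $f_d(0)=f_d(1)=0$, every maximizer of $f_d$ lies in $(0,x_0]$. From now on $x$ denotes such a maximizer, and
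\[
\gamma=\frac{1-x^2}{1+(n-1)x^2},\qquad\text{so that}\qquad\Psi_n(d)=2x(x+d)\gamma .
\]

\subsection*{Upper bound:}

Put
\[
c=1-x^2,\qquad t=\frac x{x+d},\qquad\nu=\frac t{1+t}=\frac x{2x+d},\qquad h=2(1-\nu)\gamma .
\]
The derivative of $\gamma$ with respect to $x$ is $-2\gamma(1-\gamma)/(xc)$. The equation $f_d'(x)=0$ thus reads $c=2(1-\nu)(1-\gamma)$. Combining it with $c/n=x^2\gamma/(1-\gamma)$ and $\nu d=x(1-2\nu)$, we obtain
\begin{equation}\label{eq:ident}
h+c=2(1-\nu),\qquad c^2/n=hx^2,\qquad\nu d+x^3=hx .
\end{equation}
Take $y=c\mu_{\hat P_n}$. Let $q$ minimize $\Delta$ and let $b=\mu_{P_q}-\mu_0$, so that $\|b\|^2\le\Delta(q)\le d^2$ and $a(q)=b+z$. Lemma~\ref{lem:foc}, with $G(u)=u$ and $\kappa=t$, and Lemma~\ref{lem:key} give
\[
\Risk(\hat\rho_{n,d}^\beta)\le d^2+\frac{\E\|tb+(1+t)z\|^2}{2t}=d^2+\frac{\E\|\nu b+z\|^2}{2\nu(1-\nu)}.
\]
Let $s=\|\mu_0\|$. We have $\E z=x^2\mu_0$ and $\E\|z-\E z\|^2\le c^2(1-s^2)/n$. By \eqref{eq:ident},
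\begin{align*}
\E\|\nu b+z\|^2&\le(\nu d+x^2s)^2+c^2(1-s^2)/n\\
&=\{hx+x^2(s-x)\}^2+hx^2(1-s^2)\\
&=hx^2(h+c)-x^2(h-x^2)(s-x)^2\ \le\ 2(1-\nu)hx^2,
\end{align*}
where we used $h-x^2=\nu d/x\ge0$. Since $hx^2/\nu=2x(x+d)\gamma$, this proves \eqref{eq:tunedbound}.

For a finite model, take the uniform prior and apply \eqref{eq:tunedbound} at the level $(d^2+\beta^{-1}\log|\Theta|)^{1/2}$, as \eqref{eq:finite} allows. Letting $\beta\to\infty$ and using the continuity of $\Psi_n$, we get $\MM(k,d)\le d^2+\Psi_n(d)$.

\subsection*{A lemma on spherical codes:}

Fix $\tau>0$. Given unit vectors $u_1,\dots,u_M\in\R^p$, which we call a code, let $J$ be uniform on $\{1,\dots,M\}$. Let $Y=\tau u_J+Z/\sqrt p$, where $Z\sim\mathcal N(0,I_p)$ is independent of $J$, and set
\[
V=\E\max_{j}\ip{u_j}{\E[u_J\mid Y]} .
\]
This is the largest value of $\E\ip{u_{\hat J}}{u_J}$ over all randomized estimators $\hat J$ based on $Y$.

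\begin{lemma}\label{lem:code}
There is a sequence of codes, one in each dimension $p$, whose values $V_p$ satisfy $\limsup_{p\to\infty}V_p\le\tau^2/(1+\tau^2)$.
\end{lemma}

\begin{proof}
We use a random code of rate slightly above the capacity of the channel. Put $\alpha=\tau/\sqrt{1+\tau^2}$ and $C=\frac12\log(1+\tau^2)=-\frac12\log(1-\alpha^2)$. Fix $s\in(\alpha,1)$ and constants
\[
C<C_1<C_2<-\tfrac12\log(1-s^2).
\]
Let $T=e^{pC_1}$ and $M=\lceil e^{pC_2}\rceil$, and draw $U_1,\dots,U_M$ independently and uniformly on the unit sphere. Let $g(\cdot\mid u)$ be the density of $\mathcal N(\tau u,I_p/p)$, and let $g$ be its average over uniform $u$. Put $\Lambda_j=g(Y\mid U_j)/g(Y)$. The conditional means of $U_J$, with and without knowledge of the code, are
\[
\hat U=\frac{\sum_j\Lambda_jU_j}{\sum_j\Lambda_j},\qquad\bar U=\E[U_J\mid Y].
\]

\emph{Step 1: $\E\|\hat U-\bar U\|\to0$.} Let $\tilde g$ be the density of $\mathcal N(0,(1+\tau^2)I_p/p)$. In probability,
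\[
\frac1p\log\frac{g(Y\mid U_J)}{\tilde g(Y)}=C-\frac{\|Z\|^2}{2p}+\frac{\|Y\|^2}{2(1+\tau^2)}\longrightarrow C .
\]
As $\E[\tilde g(Y)/g(Y)]=1$, Markov's inequality then gives $\Prob(\Lambda_J>T)\to0$.

Let $\E'$ refer to the law under which $Y\sim g$ is independent of the code. The actual law of $(U_1,\dots,U_M,Y)$ has density $M^{-1}\sum_j\Lambda_j$ with respect to this one. Regarding $\bar U$ as a fixed function of $Y$, we therefore have
\[
\E\|\hat U-\bar U\|=\E'\Big\|\frac1M\sum_j\Lambda_j(U_j-\bar U)\Big\| .
\]
Under $\E'$ and given $Y$, the summands are i.i.d.\ and centred, each $\Lambda_j$ has mean one, and $\|U_j-\bar U\|\le2$. We truncate as in \citet{CD18}: split each summand according to whether $\Lambda_j\le T$, and centre both parts given $Y$. Bounding the first average in $L^2$ and the second in $L^1$ gives
\[
\E\|\hat U-\bar U\|\le2\sqrt{T/M}+4\,\E'[\Lambda_1\mathbf 1\{\Lambda_1>T\}]=2\sqrt{T/M}+4\,\Prob(\Lambda_J>T)\longrightarrow0 .
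\]

\emph{Step 2: $\limsup_p\E\max_j\ip{U_j}{\bar U}\le s\alpha$.} Let $\omega=Y/\|Y\|$. By rotation invariance, and because $g(Y\mid u)$ increases with $\ip u\omega$, we have $\bar U=\|\bar U\|\omega$. The law of large numbers gives $\ip{U_J}\omega\to\alpha$ in probability. Hence $\E\|\bar U\|=\E\ip{U_J}\omega\to\alpha$.

Given $J$, the vectors $U_j$ with $j\ne J$ are independent of $\omega$. For $p\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt p\,(1-u^2)^{(p-3)/2}$ at $u\in(-1,1)$. Thus
\[
\Prob\Big(\max_j\ip{U_j}\omega>s\Big)\le\Prob(\ip{U_J}\omega>s)+M\sqrt p\,(1-s^2)^{(p-3)/2}\longrightarrow0 .
\]
Since $\|\bar U\|\le1$, the claim of Step 2 follows.

The average of $V$ over the random code is $\E\max_j\ip{U_j}{\hat U}$. By the two steps, its upper limit is at most $s\alpha$. So the infimum of $V$ over all codes in $\R^p$ has upper limit at most $s\alpha$, for every $s\in(\alpha,1)$. Let $s\downarrow\alpha$.
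\end{proof}

We shall combine the lemma with the identity
\begin{equation}\label{eq:dist}
\|(\lambda+d)u_i-\lambda u_j\|^2=d^2+2\lambda(\lambda+d)(1-\ip{u_i}{u_j}),\qquad\lambda\ge0.
\end{equation}

\subsection*{Lower bound:}

Assume that $d\le1-x_0$, so that $x+d\le1$. Take the codes of Lemma~\ref{lem:code} for $\tau^2=nx^2/(1-x^2)$. On $\R^p$, let $\Pi$ be the projection onto the unit ball and let $k(u,u')=\ip{\Pi u}{\Pi u'}$. Then $|k|\le1$, and we may identify $\mu_P$ with $\E_P\Pi X$.

Let $Q_j=\mathcal N(xu_j,(1-x^2)I_p/p)$. By symmetry, $\mu_{Q_j}=x_pu_j$ for a number $x_p$ that does not depend on $j$. We have $x_p\le x$, because $\Pi$ is odd and $1$-Lipschitz. We have $x_p\to x$, because $\E_{Q_j}\|X-\Pi X\|=\E_{Q_j}(\|X\|-1)_+\to0$. Consider the model
\[
P_j=(1-\epsilon)Q_j+\epsilon\,\delta_{u_j}\quad(1\le j\le M),\qquad\epsilon=\frac d{1-x_p}\le1 .
\]
Then $\mu_{P_j}=(x_p+d)u_j$, so each $Q_j$ is within distance $d$ of the model.

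Let $P_0=Q_J$ with $J$ uniform. The sample mean is sufficient for $J$, and after multiplication by $\sqrt{n/(1-x^2)}$ it has the form $\tau u_J+Z/\sqrt p$. Drawing $\hat J$ from an arbitrary procedure and using \eqref{eq:dist}, we find that, for large $p$, its risk averaged over $J$ is at least
\[
d^2+2x_p(x_p+d)(1-V_p).
\]
As $1/(1+\tau^2)=\gamma$, the lower limit of this quantity is at least $d^2+2x(x+d)\gamma=d^2+\Psi_n(d)$. This proves \eqref{eq:exact}.

To obtain a characteristic kernel, replace $k$ by $(1-\eta)k+\eta e^{-\|u-u'\|^2}$, and divide $\epsilon$ by $\{1+2\eta/(1-x_p)^2\}^{1/2}$. The squared MMD of the Gaussian kernel is at most $2$, so we still have $\D(P_j,Q_j)\le d$. For fixed $p$, the finitely many losses $\D^2(P_i,Q_j)$ converge to their previous values as $\eta\to0$. \qed

\section{Proofs of Theorem \ref{thm:fixed} and Corollary \ref{cor:frontier}.}

For $p\ge1$, let $N=p+1$ and identify $\R^p$ isometrically with $\{h\in\R^N:\sum_ih_i=0\}$. Given $N$ distinct points of the sample space, let $Q_h$ put mass $1/N+h_i$ on the $i$th point. This is a probability distribution whenever $\|h\|\le1/N$. Below, $p$ is fixed before $n\to\infty$ and the vectors defining the models tend to zero, so this requirement holds for large $n$.

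Let $\zeta\in(0,1)$. Since $k$ is decaying, we can place the points so far apart that their Gram matrix is within $\zeta$ of the identity in operator norm. Then
\begin{equation}\label{eq:gram}
(1-\zeta)\|h-h'\|^2\le\D^2(Q_h,Q_{h'})\le(1+\zeta)\|h-h'\|^2 .
\end{equation}
We identify each observation with its label in $\{1,\dots,N\}$. The law of the labels does not depend on the location of the points, so we may let $\zeta\to0$ for each fixed $n$.

\subsection*{Proof of (i):}

The upper bound follows from \eqref{eq:corr} and \eqref{eq:finite}. For the lower bound, it suffices to consider subsequences along which $\sqrt n\,d_n\to\delta\in[0,\infty]$. Fix $\tau>0$, a dimension $p$, and the corresponding code of Lemma~\ref{lem:code}. Put $\lambda_n=\tau\sqrt{p/(Nn)}$ and $d_n'=d_n/\sqrt{1+\zeta}$. Take the model $\{Q_{(\lambda_n+d_n')u_j}:j\le M\}$, and let $P_0=Q_{\lambda_nu_J}$ with $J$ uniform. Then $d_*\le d_n$ by \eqref{eq:gram}.

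The likelihood ratio of the sample under $Q_{\lambda_nu_j}$ with respect to $Q_0$ is
\[
\Lambda_{n,j}=\prod_{i=1}^n\Big(1+\tau\sqrt{p/n}\,\sqrt N\,u_j(X_i)\Big),
\]
where $u_j(l)$ is the $l$th coordinate of $u_j$ in $\R^N$. Under $Q_0$, the variables $\sqrt N\,u_j(X_1)$ are bounded and centred, with covariances $\ip{u_j}{u_{j'}}$. By Taylor expansion, the central limit theorem and the law of large numbers, $(\Lambda_{n,j})_j$ converges in law to $(\exp\{\tau\sqrt p\ip{u_j}Z-\tau^2p/2\})_j$. These are the likelihood ratios of the Gaussian experiment of Lemma~\ref{lem:code} with respect to $\mathcal N(0,I_p/p)$. Moreover $\E_{Q_0}\Lambda_{n,j}^2=(1+\tau^2p/n)^n\le e^{\tau^2p}$. By uniform integrability,
\[
V_{n,p}:=\sup_{\hat J}\E\ip{u_{\hat J}}{u_J}=\E_{Q_0}\max_i\frac1M\sum_j\Lambda_{n,j}\ip{u_i}{u_j}\longrightarrow V_p .
\]
Using \eqref{eq:dist} and \eqref{eq:gram}, and letting $\zeta\to0$, we get
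\[
\MM(k,d_n)\ge d_n^2+2\lambda_n(\lambda_n+d_n)(1-V_{n,p}).
\]
Let $n\to\infty$ and then $p\to\infty$. This gives
\[
\liminf_n\frac{\MM(k,d_n)-d_n^2}{\psi_n(d_n)}\ge\frac{2\tau(\tau+\delta)}{(1+\tau^2)(1+\sqrt{1+\delta^2})},
\]
where the right side is read as $2\tau/(1+\tau^2)$ if $\delta=\infty$. Its supremum over $\tau$ equals one, by \eqref{eq:sup} if $\delta<\infty$ and by taking $\tau=1$ otherwise. \qed

\subsection*{Proof of (ii):}

We first argue with the Euclidean distance in place of $\D$. Fix $\epsilon\in(0,1/4)$, take $P_0=Q_0$, and write $\hat P_n=Q_\xi$. Then $\sqrt n\,\xi$ converges in law to $\mathcal N(0,I_p/N)$. Choose $p$ large and fix a unit vector $e$. For all large $n$, the event
\[
\Omega=\{\|\xi\|\ge(1-\epsilon)\sigma,\ \ip e\xi\le\epsilon\sigma\}
\]
has probability at least $1-\epsilon$. Choose a finite set $\mathcal U$ of unit vectors such that every unit vector has inner product at least $1-\epsilon$ with at least $1/\epsilon$ members of $\mathcal U$. Put $\sigma'=(1-4\epsilon)\sigma$ and $s=\sigma'+\sqrt{d_n^2+\sigma'^2}$. Then $s>d_n$ and
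\[
s^2-d_n^2=2s\sigma'\ge2(1-4\epsilon)^2\psi_n(d_n).
\]
The model consists of $Q_{d_ne}$ and of the distributions $Q_{su}$ for $u\in\mathcal U$.

On $\Omega$, at least $1/\epsilon$ vectors $u\in\mathcal U$ satisfy $\ip u\xi\ge(1-2\epsilon)\sigma$. For each of them,
\begin{equation}\label{eq:strict}
\|su-\xi\|^2-\|d_ne-\xi\|^2\le2s\sigma'-2s(1-2\epsilon)\sigma+2d_n\epsilon\sigma\le-2\epsilon\sigma s<0 .
\end{equation}
On $\Omega$, the posterior weight of $Q_{d_ne}$ is thus at most $\epsilon$ for every $\beta$, and $Q_{d_ne}$ is not a minimum distance estimator. Its loss is $d_n^2$, while every other element of the model has loss $s^2$. Both expectations in the statement are therefore at least
\[
d_n^2+(1-\epsilon)^2(s^2-d_n^2)\ge d_n^2+2(1-\epsilon)^2(1-4\epsilon)^2\psi_n(d_n).
\]

To return to $\D$, fix $n$ and replace $d_ne$ by $d_ne/\sqrt{1+\zeta}$, so that $d_*\le d_n$. There are finitely many samples and finitely many elements in the model. By \eqref{eq:gram}, the strict comparisons \eqref{eq:strict} persist for small $\zeta$, and the losses converge to their Euclidean values as $\zeta\to0$. Taking $\epsilon$ small, and then $\zeta$ small for each $n$, proves the claim. \qed

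\subsection*{Proof of Corollary \ref{cor:frontier}:}

Let $j=1$ for general methods and $j=2$ for MMD-Bayes, and consider the condition
\[
A\delta^2+B\ge\delta^2+j\big(1+\sqrt{1+\delta^2}\big)\qquad\text{for all }\delta\ge0 .
\]
It is sufficient by Theorem~\ref{thm:upper}. To see that it is necessary, apply Theorem~\ref{thm:fixed} with $d_n=\delta/\sqrt n$, use uniform priors, and let $\beta\to\infty$ in \eqref{eq:finite}. With $r=\sqrt{1+\delta^2}$, the condition reads
\[
B\ge\sup_{r\ge1}\{j(1+r)-(A-1)(r^2-1)\}.
\]
The supremum is infinite if $A\le1$. Otherwise it is attained at $r=\max\{1,j/(2(A-1))\}$ and equals $B_j(A)$. \qed

\section{Proof of Theorem \ref{thm:vi}.}

We use the notation of Appendix~\ref{app:upper} with $y=\mu_{\hat P_n}$. Fix a nonrandom $q\in\mathcal F$ with $\Delta(q)<\infty$, and put $r^2=\Delta(q)+\sigma^2$. As $L(\tilde\pi_n^\beta)\le L(q)$, the argument of \eqref{eq:gibbsproof} gives $\Risk(\tilde\pi_n^\beta)\le(r+\sigma)^2$. Taking the infimum over $q$ proves the first bound.

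For the second, put $a=a(q)$, $a_i=a(q_i)$ and $m=a(\bar q)=K^{-1}\sum_ia_i$. Replacing $q_i$ by $q$ does not decrease \eqref{eq:mix}, so
\[
\frac23\big\{L(q_i)^{3/2}-L(q)^{3/2}\big\}\le2\sigma\ip m{a-a_i}+\frac\sigma K\|a-a_i\|^2 .
\]
Let $S=\{K^{-1}\sum_iL(q_i)\}^{1/2}$, $T=L(q)^{1/2}$ and $\epsilon=\sigma/K$. We average over $i$, using Jensen's inequality and $\|a-a_i\|^2\le2L(q)+2L(q_i)$. This gives
\begin{equation}\label{eq:swap}
\frac23(S^3-T^3)-2\epsilon(S^2+T^2)\le2\sigma\ip m{a-m}.
\end{equation}
Take $w=T+5\epsilon$. The left side of \eqref{eq:swap} minus $w(S^2-w^2)$ is minimized over $S\ge0$ at $S=w+2\epsilon$, where it equals
\[
\frac13\big\{3(T+5\epsilon)^3-(T+7\epsilon)^3-2T^3-6\epsilon T^2\big\}=\frac13\big(18\epsilon T^2+78\epsilon^2T+32\epsilon^3\big)\ge0 .
\]
Since $L(\bar q)\le S^2$ by convexity, condition \eqref{eq:w} holds for $\hat\rho=\bar q$. By \eqref{eq:EL}, $\E w^2\le(r+5\sigma/K)^2$. Lemma~\ref{lem:adapt} now yields
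\[
\Risk(\tilde\rho_{n,K}^\beta)\le\Big(r+\frac{5\sigma}K\Big)^2+\sigma\Big(r+\frac{5\sigma}K\Big)\le\Delta(q)+\Big(1+\frac5K\Big)^2(\sigma^2+\sigma r).
\]
We have $\sigma^2+\sigma r=\psi_n(\Delta(q)^{1/2})$, and it remains to take the infimum over $q\in\mathcal F$. \qed

\end{document}
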